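# Sharp Limits for Higher-Order Co-Clustering via Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano, Fukunaga, Maehara, and Kawarabayashi (2017) co-cluster an order-$m$ tensor by contracting random hyperedges of an $n$-vertex hypergraph until fewer than $m+k$ vertices remain. They prove that a minimum $k$-way cut survives with probability $\Omega(n^{-m(k-1)})$. We determine how far this guarantee can be improved. For fixed $k\ge3$, as $n\to\infty$ with $2\le m\le n/2$, the worst survival probability over weighted hypergraphs of rank $m$ is $e^{-(1+o(1))\Lambda}$, where
$$\Lambda=\min_{t\ge k\ln n}\bigl(t+C_k\,m\,t^{-1/(k-2)}\bigr)$$
and $C_k$ is an explicit constant. The probability is $\Theta(n^{-k})$ for fixed $m$, but it can be superpolynomially small when $m$ grows. For $k=3$, we construct tensors with $O(m^2)$ non-zero elements and a unique, perfectly balanced optimum that survives with probability $e^{-(1.609\ldots+o(1))\sqrt m}$. We also determine how much can be gained by distorting the sampling probabilities and by stopping early, up to polynomial factors and constants in the exponent.

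## 1 Introduction

Co-clustering groups the indices of a data array along all of its axes at once. For a matrix, it can be treated as the partitioning of a bipartite graph (Dhillon 2001). For a nonnegative tensor of order $m$, the graph becomes an $m$-uniform hypergraph with one hyperedge for each non-zero element.

Hatano et al. (2017) partition this hypergraph by the random sampling technique of Karger and Stein (1996). One trial repeatedly contracts a hyperedge, sampled in proportion to its weight, until fewer than $m+k$ vertices remain. A trial takes polynomial time even for large $m$, which makes the method attractive for higher-order tensors. The total cost, however, depends on the number of trials. Their analysis shows that $O(n^{m(k-1)})$ trials preserve a given minimum $k$-way cut at least once with constant probability, and they observe that far fewer suffice in experiments.

One may hope that polynomially many trials always suffice, whatever the order. This is true for $k=2$ (Kogan and Krauthgamer 2015). We show that it is false for every $k\ge3$, and we find the correct number. For fixed $k$, our contributions are the following.

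1. For $k\ge3$, we determine the logarithm of the worst-case survival probability of a minimum $k$-way cut within a factor $1+o(1)$, uniformly over all ranks $2\le m\le n/2$ (Theorem 2).
2. For $k\ge3$, we construct order-$m$ tensors of polynomial size on which the survival probability is $\exp(-(c_k+o(1))m^{(k-2)/(k-1)})$. The constant $c_k$ is the largest possible for inputs of polynomial size (Theorem 3).
3. For $k\ge3$, we prove a trade-off for all rules that distort the sampling probabilities by a factor of at most $\Delta$ and stop below $\gamma$ vertices. A simple rule matches it up to polynomial factors and constants in the exponent (Theorem 4). This addresses both heuristics of Hatano et al.
4. For fixed $m$, and fixed $\alpha$ in the range considered by Hatano et al., the worst-case survival probability of an $\alpha$-minimum cut is $\Theta(n^{-\alpha k})$ (Theorem 1). This part adapts the analysis of Gupta et al. (2022) for graphs. It also corrects the published guarantee for $\alpha>1$.

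The formula for $\Lambda$ reflects two obstacles. View a trial as a process in continuous time, during which the cut is destroyed at rate one. A long cycle needs time about $k\ln n$ to collapse. In addition, large hyperedges allow the optimal clusters to be held together by very light edges, so that finishing by time $t$ has probability only about $\exp(-C_kmt^{-1/(k-2)})$. We combine the two obstacles in one example and prove that no hypergraph is asymptotically worse.

We review earlier results in Section 2 and fix notation in Section 3. Section 4 bounds the survival probability from below, Section 5 constructs the matching examples, and Section 6 treats the heuristics.

## 2 Related work

Karger and Stein (1996) showed that random contraction finds a given minimum $k$-way cut of a graph with probability $\Omega(n^{-2(k-1)})$. Following Gupta, Lee, and Li (2020), Gupta et al. (2022) obtained the optimal bound $\Omega(n^{-\alpha k})$ for $\alpha$-minimum cuts. Cong and Xu (2026) proved that a graph has $O(n^{\lfloor\alpha k\rfloor})$ such cuts. Our Lemmas 3 and 4 carry the argument of Gupta et al. over to hypergraphs.

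For hypergraphs, the closest analysis is due to Kogan and Krauthgamer (2015). It gives survival probability $\Omega(1/(mn^2))$ for a minimum 2-way cut, and our Lemma 2 follows their induction. Bao, Wang, and Zhao (2025) extended their approach to count approximate minimum $k$-way cuts in hypergraphs of low rank.

The hypergraph $k$-way cut problem itself is solvable in polynomial time for fixed $k$ and arbitrary rank. Chandrasekaran, Xu, and Yu (2021) proved this by sampling large hyperedges with reduced probability. Fox, Panigrahi, and Zhang (2023) improved the running time, and Chandrasekaran and Chekuri (2020) gave a deterministic algorithm. Our lower bounds therefore concern sampling rules and not the complexity of the problem. In particular, Theorem 4 quantifies how non-uniform the sampling has to be.

## 3 Preliminary

Throughout, $k\ge2$ is fixed, and hidden constants depend only on $k$ unless stated otherwise. The hypergraph $G=(V,E)$ has $n$ vertices, nonnegative weights $w$, and rank at most $m$, where $m\ge2$. Parallel hyperedges are allowed. For a partition $\mathcal U$ of $V$, let $\delta(\mathcal U)$ be the set of hyperedges that lie in no single part. The *weight* of $\mathcal U$ is $w(\delta(\mathcal U))$. For $\emptyset\ne S\subsetneq V$, we write $\delta(S)=\delta(\{S,V\setminus S\})$ and $d(S)=w(\delta(S))$.

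We assume that the minimum weight of a $k$-partition is positive, and scale it to 1. An *instance* consists of $G$, a $k$-partition $\mathcal U$, and its cut $F=\delta(\mathcal U)$. It is *$\alpha$-minimum* if $w(F)\le\alpha$, and *minimum* if $w(F)=1$. Hyperedges outside $F$ are called *inner*.

> **Algorithm 1** (Hatano et al. 2017)
>
> While at least $m+k$ vertices remain, pick a hyperedge with probability proportional to its weight, contract it, and discard the hyperedges of rank one.

The cut $F$ *survives* if none of its hyperedges is picked. Let $P_\alpha(n,m)$ be the infimum of the survival probability over all $\alpha$-minimum instances, and let $P=P_1$. Requiring the rank to be exactly $m$ changes nothing, since a hyperedge of weight zero can be added.

**Quotients.** A *quotient* of an instance is obtained by shrinking each class of a refinement of $\mathcal U$ to a vertex. A quotient of a minimum instance is again minimum. In a quotient, $N$ denotes the number of vertices, $|e|$ denotes the current rank of $e$, and $s_e=|e|-1$. We define
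$$D(S)=\sum_{e\text{ inner},\,|e|\ge2}w(e)\,|e\cap S|,\qquad R=\sum_{e\text{ inner}}w(e)s_e .$$
Note that $D(S)\le2R$ for every vertex set $S$.

**Clocks.** Give each hyperedge $e$ an independent exponential clock of rate $w(e)$. Contracting hyperedges as their clocks ring simulates Algorithm 1. Let $G_t$ be the quotient formed by the *inner* hyperedges that have rung by time $t$. Its parameters $N_t$ and $R_t$ are nonincreasing. Let $T$ be the first time at which $N_t<m+k$. The first clock in $F$ has rate $w(F)$ and is independent of $T$, so
$$\Pr[F\text{ survives}]=\mathbb E\,e^{-w(F)T}.\tag{1}$$
The same identity holds if we stop at the first quotient in any prescribed family.

**Constants.** For $k\ge3$, put
$$M=m^{(k-2)/(k-1)},\qquad \ell(y)=\frac{y^{k-1}}{2k-2}.$$
For $a,b>0$, let $I(a,b)=a\ln(a/b)-a+b$ if $a>b$, and $I(a,b)=0$ otherwise. This function is homogeneous of degree one and nonincreasing in $b$. Define
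$$C_k=\max_{y>0}I(y,\ell(y)),\qquad c_k=\min_{\tau>0}\bigl(\tau+C_k\tau^{-1/(k-2)}\bigr).$$
The maximum exists and is positive, because $I(y,\ell(y))$ is positive for small $y$, tends to zero as $y\to0$, and vanishes for large $y$. For example, $C_3=0.647\ldots$ and $c_3=1.609\ldots$. Rescaling $y$ by $\tau^{-1/(k-2)}$ gives
$$\max_{y>0}I(y,\tau\ell(y))=C_k\tau^{-1/(k-2)}\qquad(\tau>0).\tag{2}$$

**Standard tools.** Besides Chernoff bounds, we use the following facts.

- A family of sets of size below $k$, with more members than a constant depending on $k$, contains $2k+1$ sets whose pairwise intersections all coincide (Erdős and Rado 1960).
- Increasing events of independent Bernoulli variables are positively correlated (Harris 1960).
- Let $\Pr$ be the law of a finite Markov chain on the time interval $[0,t]$, in which each available transition $e$ has rate $w(e)$. Let $Q$ be the law obtained by multiplying these rates by state-dependent factors $a_e\ge1$. Then the relative entropy of $Q$ with respect to $\Pr$ satisfies, for every event $A$,
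$$\mathrm{KL}=\mathbb E_Q\int_0^t\sum_e w(e)I(a_e,1)\,du,\qquad Q(A)\ln\frac1{\Pr[A]}\le \mathrm{KL}+\ln2.\tag{3}$$
See Kipnis and Landim (1999, Appendix 1).

## 4 Success probability of random sampling

### Two basic estimates

We begin by refining the argument of Hatano et al. that cuts off $k-1$ random vertices. Write $z_+=\max\{z,0\}$.

**Lemma 1.** *In a minimum instance with $N$ vertices, let $S$ be a nonempty vertex set and let $p(S)=\sum_{f\in F}w(f)|S\setminus f|$. Then*
$$D(S)\ge\frac{(p(S)-k+2)_+^{k-1}}{(k-1)|S|^{k-2}}.\tag{4}$$
*Moreover, if $N\ge m+k$, then*
$$R\ge\sum_{f\in F}w(f)\frac{(N-|f|)^{k-1}}{k^kN^{k-2}}\ge\rho(N):=\frac{(N-m)^{k-1}}{k^kN^{k-2}}.\tag{5}$$

*Proof.* If $|S|<k-1$, the right side of (4) is zero. Otherwise, choose $k-1$ vertices of $S$ uniformly at random. They form a $k$-partition together with the set of all other vertices. Its weight is at least $1=w(F)$. Hence the expected weight of the inner hyperedges that it cuts is at least the expected weight of the hyperedges of $F$ that miss all chosen vertices. This gives
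$$\frac{(k-1)D(S)}{|S|}\ge\sum_{f\in F}w(f)\left(\frac{(|S\setminus f|-k+2)_+}{|S|}\right)^{k-1}.$$
Jensen's inequality yields (4). For (5), let $S$ be the whole vertex set, and use $D(S)\le2R$ and $z-k+2\ge2z/k$ for $z\ge k$. □

The function $\rho$ is increasing for $N\ge m+k$. The next lemma converts such bounds into probabilities. We state it for modified sampling weights, which are needed in Section 6.

**Lemma 2.** *Consider a contraction process that picks hyperedges in proportion to sampling weights $w'$ and stops, at the latest, when fewer than $\gamma$ vertices remain. Let $\Delta\ge1$, and let $\eta$ be positive and nonincreasing. Suppose that the following hold in each quotient at which the process continues.*

*(a) Every inner hyperedge has $w'(e)=w(e)$, except that $w'(e)=w(e)/\Delta$ is allowed if $N-s_e<\gamma$.*

*(b) $w'(F)\le\eta(N)R$.*

*Then $F$ survives with probability at least*
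$$\varphi(n):=\frac1{m\Delta}\prod_{N=\gamma}^n\frac1{1+\eta(N)}.$$

*Proof.* We use induction on the number $N$ of vertices. The claim is trivial if the process has stopped. Otherwise, let $q_e$ be the survival probability after an inner hyperedge $e$ is contracted. If $N-s_e\ge\gamma$, then
$$q_e\ge\varphi(N-s_e)\ge(1+s_e\eta(N))\varphi(N).$$
If $N-s_e<\gamma$, then
$$q_e=1\ge m\Delta(1+\eta(N))\varphi(N)\ge(1+\Delta s_e\eta(N))\varphi(N).$$
In both cases, $w'(e)q_e\ge\varphi(N)\bigl(w'(e)+\eta(N)w(e)s_e\bigr)$. Summing over the inner hyperedges and using (b), we find that $\sum_e w'(e)q_e$ is at least $\varphi(N)$ times the total sampling weight. □

### The early iterations

Call a nonempty proper vertex set $S$ *light* if $d(S)<2/k$. The following is a hypergraph version of Theorem 9 of Gupta et al. (2022). Its constant does not depend on the rank.

**Lemma 3.** *If $n>k$ and every $k$-partition has weight at least 1, then there are at most $c(n-k)$ light sets, where $c$ depends only on $k$.*

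*Proof.* There are no light sets if $k=2$, so let $k\ge3$. We use induction on $n$. The cases $n\le k^2$ hold when $c$ is large.

Suppose first that some light set $S$ satisfies $k\le|S|\le n-k$. Starting from $\{S,V\setminus S\}$, we maintain a partition into $j$ parts of weight below $j/k$. If a light set splits two of the parts, then inside one of them it cuts hyperedges of total weight below $1/k$. We split that part accordingly, which preserves the invariant. We cannot reach $j=k$. Thus we end with at most $k-1$ parts, of which each light set splits at most one.

Form $G_1$ by shrinking each part inside $S$ to a vertex, and $G_2$ by shrinking each part outside $S$. Every light set of $G$ appears as a light set of $G_1$ or $G_2$. Their sizes satisfy $k<n_i<n$ and $n_1+n_2\le n+k-1$. By induction, there are at most $c(n_1+n_2-2k)\le c(n-k)$ light sets.

In the remaining case, each light set or its complement has size below $k$. It suffices to show that there are $O(n)$ light sets of size below $k$.

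Let $Z$ be the union of all sets $C$ with $|C|<k$ and $d(C)<1/k$. Then $|Z|\le k^2$. Indeed, otherwise we could choose $k-1$ such sets, each containing a vertex outside the previous ones. Their successive differences and the rest of $V$ would form a $k$-partition of weight below 1.

It remains to show that each $v\notin Z$ lies in $O(1)$ light sets of size below $k$. If not, the Erdős–Rado theorem gives such sets $S_1,\dots,S_{2k}$ whose pairwise intersections all equal a set $C\ni v$, with each $S_i\setminus C$ nonempty. Since $v\notin Z$, we have $d(C)\ge1/k$.

A hyperedge in $E_i=\delta(C)\setminus\delta(S_i)$ lies inside $S_i$ and meets both $C$ and $S_i\setminus C$. Hence $E_1,\dots,E_{2k-1}$ are disjoint subsets of $\delta(S_{2k})$. After renumbering, $\sum_{i\le k-2}w(E_i)\le1/k$. Consider the $k$-partition formed by $C$, the sets $S_i\setminus C$ for $i\le k-2$, and the rest of $V$. Its weight is at most
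$$d(C)+\sum_{i\le k-2}\bigl(d(S_i)-d(C)+w(E_i)\bigr)<\frac{2(k-2)-(k-3)+1}{k}=1,$$
a contradiction. □

**Lemma 4.** *In every instance, $\mathbb E N_t=O(ne^{-t/k}+w(F)m)$.*

*Proof.* We may assume $n>k$. Regard the vertices of $G_t$ as subsets of $V$, and put $\zeta=1/(2k^2)$. Since $N_t\ge k$, at most $k-2$ vertices $S$ of $G_t$ have $d(S)<1/(k-1)$. At most $w(F)m/\zeta$ have $w(\delta(S)\cap F)>\zeta$.

A set $S$ with neither property has $w(\delta(S)\setminus F)\ge1/k+\zeta$, so it is a vertex of $G_t$ with probability at most $e^{-(1/k+\zeta)t}$. By Lemma 3, the number $J_t$ of light vertices of $G_t$ satisfies
$$\mathbb EJ_t=O(ne^{-(1/k+\zeta)t}+w(F)m).$$
Summing degrees gives $2R_t\ge(2/k)(N_t-J_t)-w(F)m$. Therefore
$$\frac{d}{dt}\mathbb EN_t=-\mathbb ER_t\le-\frac{\mathbb EN_t}{k}+O(ne^{-(1/k+\zeta)t}+w(F)m).$$
Multiplying by $e^{t/k}$ and integrating proves the lemma. □

This settles the case of fixed rank. Let $\epsilon=k/\binom{m+k}{k-1}$. Hatano et al. assume that $g(\alpha)=\alpha-(\alpha-1)/\epsilon$ is positive, which means $\alpha(1-\epsilon)<1$.

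**Theorem 1.** *Fix $k,m\ge2$ and $\alpha\ge1$ with $\alpha(1-\epsilon)<1$. Then $P_\alpha(n,m)=\Theta(n^{-\alpha k})$, with constants depending on $k$, $m$, and $\alpha$.*

*Proof.* With probability at least $n^{-\alpha k}$, no clock in $F$ rings by time $t=k\ln n$. Independently, Lemma 4 shows that $N_t=O(1)$ with probability at least $1/2$.

Lemma 1 of Hatano et al. states that a hypergraph with $N$ vertices, rank at most $m$, and total weight $W$ has a $k$-partition of weight at most $\bigl(1-\binom{N-m}{k-1}/\binom N{k-1}\bigr)W$. Thus $W\ge1/(1-\epsilon)$ whenever $N\ge m+k$. Each of the remaining $O(1)$ iterations therefore avoids $F$ with probability at least $1-\alpha(1-\epsilon)>0$.

For the converse, take a cycle on $n\ge m+2k$ vertices. Let $F$ consist of $k$ edges of weight $\alpha/k$, and give all other edges weight $1/k$. By Bernoulli's inequality,
$$P_\alpha(n,m)\le\prod_{j=m}^{n-k}\frac j{j+\alpha k}\le\prod_{j=m}^{n-k}\left(\frac{j+\alpha k}{j+\alpha k+1}\right)^{\alpha k}\le\left(\frac{m+\alpha k}{n}\right)^{\alpha k}.\tag{6}$$
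This completes the proof. □

Theorem 1 of Hatano et al. asserts the bound $\Omega(g(\alpha)n^{-m(k-1)})$. By (6), this fails for $m=k=2$ and $1<\alpha<3/2$. Their proof counts the factor $g(\alpha)$ once, although it arises in every iteration. The case $\alpha=1$ is unaffected.

### The last iterations

When $m$ grows, the iterations just before termination become the bottleneck. Applying (5) separately in each iteration gives the right power of $m$ but not the right constant. The reason is that, once $R$ is small, most of the remaining vertices are never touched again, and they keep their degrees.

**Lemma 5.** *Fix $k\ge3$ and $\tau>0$. As $m\to\infty$, uniformly over minimum instances with at most $2m$ vertices,*
$$\Pr[T\le\tau M]\ge\exp\bigl(-(C_k\tau^{-1/(k-2)}+o(1))M\bigr).$$

*Proof.* Constants in this proof may depend on $\tau$. Put $K=\ln m$, and call a quotient *slow* if $N\ge m+M/K^2$ and $R\le K$.

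*Step 1: reaching a slow quotient.* Let $\sigma$ be the first time at which $G_t$ is slow or has fewer than $m+k$ vertices. We apply Lemma 2 to the process stopped at $\sigma$, with $\Delta=1$ and $\gamma=m+k$. We take $\eta(N)=1/\rho(N)$ for $N<m+M/K^2$, and $\eta(N)=\min\{1/K,1/\rho(N)\}$ otherwise.

For $k\le x\le m$, we have $1/\rho(m+x)=O((M/x)^{k-1})$. Splitting the sum at $x=M/K^2$ and $x=M\sqrt K$ gives
$$\sum_N\ln(1+\eta(N))\le\frac{M}{K^2}\,O(K)+\frac{M\sqrt K}{K}+\sum_{x>M\sqrt K}O\bigl((M/x)^{k-1}\bigr)=o(M).$$
Hence $\mathbb Ee^{-\sigma}\ge q$ for some $q=e^{-o(M)}$, and consequently $\Pr[\sigma\le\ln(2/q)]\ge q/2$. By the strong Markov property, it now suffices to prove the stated bound on $\Pr[T\le t]$ for a slow initial instance and a time $t=(\tau-o(1))M$.

*Step 2: the degrees persist.* Let the slow instance have vertex set $V$ of size $m+x$, and put $y=x/M$. Since $\rho(m+x)\le K$, we have
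$$M/K^2\le x=O(KM)=o(m).$$
At a time before $T$, let $S\subseteq V$ be the set of vertices that have been merged with another vertex. Fewer than $x$ vertices have been lost, so $|S|\le2x$.

We apply (4) twice in the initial instance. First, $D(S)\le2K$ implies
$$p(S)\le k+O(Kx^{(k-2)/(k-1)})=o(x).$$
Since $p(V)\ge x$, it follows that $p(V\setminus S)\ge(1-o(1))x$. Second, this implies
$$D(V\setminus S)\ge(1-o(1))\frac{x^{k-1}}{(k-1)m^{k-2}}=(2-o(1))\ell(y).$$
A vertex that has not been merged keeps its degree. Thus there is a deterministic number $r=(1-o(1))\ell(y)$ such that
$$r\le R_u\le K\qquad\text{for all }u<T.$$

*Step 3: accelerating the clocks.* Put $v=(1+1/K)x/t=O(K)$ and $b=\sqrt M$. Define a law $Q$ by multiplying, until time $T$, the rate of each inner hyperedge with $s_e\ge1$ by
$$a_e=a\max\{1,s_e/b\},\qquad\text{where }a=\max\{1,v/R\}.$$
Here $s_e$ and $R$ refer to the current quotient.

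Let $Y_u$ be the sum of $\min\{s_e,b\}$ over the contractions made by time $\min\{u,T\}$. Before $T$, its drift under $Q$ is $aR=\max\{R,v\}$, which lies between $v$ and $O(K)$. Its jumps are at most $b$. Hence $Y$ minus its integrated drift is a martingale whose variance at time $t$ is $O(bKt)$.

If $T>t$, then $Y_t<x$, while the integrated drift is at least $x+x/K$. Since $x/K\ge M/K^3$, Chebyshev's inequality gives
$$Q(T>t)=O(K^7/\sqrt M)=o(1).$$

We next bound the integrand in (3). The inner hyperedges with $1\le s_e\le b$ have total weight at most $R$, so they contribute at most
$$R\,I(a,1)=I(v,R)\le I(v,r).$$
For those with $s_e>b$, we have $\sum w(e)a_e\le aR/b=O(K/b)$. Also $\ln a_e=O(K)$, because $r\ge K^{-O(1)}$. As $I(z,1)\le z\ln z$ for $z\ge1$, they contribute $O(K^2/b)=o(1)$. Therefore
$$\mathrm{KL}\le I(vt,rt)+o(M)=M\,I(y',\tau'\ell(y'))+o(M),$$
where $y'=(1+1/K)y$ and $\tau'=(1+o(1))\tau$. By (2), this is at most $(C_k\tau^{-1/(k-2)}+o(1))M$. Applying (3) to the event $T\le t$ proves the lemma. □

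### Combining the two phases

Applying Lemmas 4 and 5 one after the other would add their times, which is wasteful when $\ln n$ and $M$ are comparable. We show that the same interval of time can serve both purposes. The decomposition used is a variant of the strong components of Benczúr and Karger (1996).

**Lemma 6.** *There is a constant $c'$ with the following property. If $m\ge k$, every minimum instance has a quotient $H$ with at most $2m$ vertices such that*
$$\Pr[T\le t]\ge\tfrac12\Pr[T_H\le t]\qquad\text{for all }t\ge k\ln n+c'\ln m,$$
*where $T_H$ is the stopping time of the process started from $H$.*

*Proof.* Put $\kappa=(2k)^{-k}$ and start from the partition $\mathcal U$. Whenever a class can be divided into two nonempty sets so that the inner hyperedges meeting both weigh less than $\kappa$, divide it. Let $H$ be the final quotient. Initially $R=0$, and each division increases $R$ by less than $\kappa$. Hence $R<\kappa N$ in $H$. Since $\rho(N)>\kappa N$ for $N\ge2m$, inequality (5) shows that $H$ has fewer than $2m$ vertices.

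Call a vertex $X$ of $G_t$ *incomplete* if it meets some class $B$ of $H$ without containing it. The inner hyperedges meeting both $X\cap B$ and $B\setminus X$ weigh at least $\kappa$, and each of them contains a second incomplete vertex.

No contraction increases the number of incomplete vertices. Contracting a hyperedge that contains $j\ge2$ of them decreases their number by at least $j-1\ge j/2$. Their expected number thus decays exponentially at rate at least $\kappa/2$. By Lemma 4, it is $O(m)$ at time $k\ln n$. So for suitable $c'$, with probability at least $1/2$ there is no incomplete vertex at time $t$.

Run the processes on $G$ and $H$ with the same clocks. If no vertex is incomplete at time $t$, then $G_t=H_t$. Both this event and the event $T_H\le t$ are increasing in the set of clocks that have rung by time $t$. Harris's inequality completes the proof. □

## 5 Worst-case hypergraphs and tensors

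### Construction

Our example consists of $k$ light cliques, crossed by hyperedges that each contain almost all vertices.

**Lemma 7.** *Let $k\ge3$, let $m$ be sufficiently large, and let $x$ be an integer with $k\le x\le m/(4k)$. There is a minimum instance $G(m,x)$ on $N=m+x$ vertices with the following properties.*

1. *$\mathcal U$ is the unique minimum $k$-partition, and its parts differ in size by at most one.*
2. *$F$ consists of $h=\lceil N(N/x)^{k-1}\rceil$ hyperedges of rank $m$.*
3. *The inner hyperedges form a simple graph of total weight $L\le4\ell(x/M)$. If $x=o(m)$, then $L\le(1+o(1))\ell(x/M)$.*
4. *Every partition with at least two parts has weight at least $1-1/k$.*

*Proof.* Choose $h$ independent uniform $m$-subsets of the vertices, and give each weight $1/h$. These form $F$. Put $\beta=(1+N^{-1/4})(x/N)^{k-1}$.

The number of chosen sets that miss a fixed $(k-1)$-set is binomial, with mean at most $\mu=h(x/N)^{k-1}$. Since $\mu\ge N$, this number reaches $\beta h$ with probability at most $e^{-\sqrt N/3}$. Similarly, a fixed vertex is missed by more than $h/k$ sets with probability $e^{-\Omega(N)}$. By a union bound, we can fix $F$ so that every $(k-1)$-set is missed by weight less than $\beta$, and every vertex by weight at most $1/k$.

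Because $m>N/2$, all hyperedges of $F$ left uncut by a partition lie in the same part. They miss every vertex outside that part, which proves property 4.

Let $q=\lfloor N/k\rfloor\ge2x$, and let $\mathcal U$ be a $k$-partition with parts of size $q$ or $q+1$. Inside each part, put a clique whose edges have weight
$$\omega=\frac{\beta}{(k-1)(q-x)}.$$
The parts have fewer than $m$ vertices, so $\delta(\mathcal U)=F$. There are at most $Nq/2$ clique edges. Hence
$$L\le(1+N^{-1/4})\frac q{q-x}\,\ell(x/M),$$
which proves property 3.

Any other $k$-partition cuts a clique edge. If it also cuts all of $F$, its weight exceeds 1. Otherwise one of its parts has at least $m$ vertices, and the complement $Z$ of that part satisfies $k-1\le|Z|\le x$. The uncut hyperedges of $F$ miss $Z$, so they weigh less than $\beta$. Each vertex of $Z$ has at least $q-x$ clique neighbors outside $Z$. The cut clique edges therefore weigh at least $(k-1)(q-x)\omega=\beta$, and again the total exceeds 1. □

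### The worst-case survival probability

**Theorem 2.** *Fix $k\ge3$. As $n\to\infty$, uniformly over $2\le m\le n/2$,*
$$\ln\frac1{P(n,m)}=(1+o(1))\,\Lambda,\qquad \Lambda=\min_{t\ge k\ln n}\bigl(t+C_k\,m\,t^{-1/(k-2)}\bigr).$$

*Proof.* Let $\Phi(\tau)=\tau+C_k\tau^{-1/(k-2)}$, so that the expression being minimized is $M\Phi(t/M)$. By passing to subsequences, we may assume that $(k\ln n)/M$ tends to some $\tau_0\in[0,\infty]$, and that $m$ is constant or tends to infinity. By (1), the survival probability of a minimum instance is at least $e^{-t}\Pr[T\le t]$ for every $t$.

*The case $\tau_0=\infty$.* Here $\Lambda=(1+o(1))k\ln n$. If $m$ is constant, Theorem 1 applies. Otherwise, use Lemma 6 with $t=k\ln n+c'\ln m\ge M$, and Lemma 5 with $\tau=1$. They give $\ln(1/P)\le k\ln n+O(M)$. Inequality (6) gives $\ln(1/P)\ge k\ln n-O(\ln m)$. Both error terms are $o(\ln n)$.

*The case $\tau_0<\infty$.* Now $m\to\infty$. Let $\tau>0$ minimize $\Phi$ subject to $\tau\ge\tau_0$. Then $\Lambda=(\Phi(\tau)+o(1))M$. For each fixed $\tau'>\tau$, Lemmas 5 and 6 with $t=\tau'M$ give $\ln(1/P)\le(\Phi(\tau')+o(1))M$. Letting $\tau'$ decrease to $\tau$ proves one direction.

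For the other direction, let $y$ attain the maximum in (2) for this $\tau$, and put $\theta=y/\tau-\ell(y)$. The maximum is positive, so $\theta>0$. The function
$$u\mapsto C_ku^{-1/(k-2)}-I(y,u\ell(y))$$
is nonnegative and vanishes at $u=\tau$. Its derivative therefore vanishes there, which gives $\Phi'(\tau)=1-\theta$. By the choice of $\tau$, we have $\theta\le1$, and either $\theta=1$ or $\tau=\tau_0$. Consequently,
$$(1-\theta)\tau_0+y\ln\Bigl(1+\frac\theta{\ell(y)}\Bigr)=(1-\theta)\tau_0+\theta\tau+I(y,\tau\ell(y))=\Phi(\tau).\tag{7}$$

Take $G(m,x)$ with $x=\lceil yM\rceil$, and call it the *core*. Add a cycle through one core vertex and $n-m-x$ new vertices, with edges of weight $1/k$. The cycle has at least $n/4$ edges. Put the new vertices in the same part of $\mathcal U$ as that core vertex.

To see that the instance is still minimum, consider any $k$-partition.

- If it does not split the core, it cuts at least $k$ cycle edges.
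- If it splits the core into $k$ parts, it has weight at least 1 by Lemma 7.
- Otherwise it splits the core and has a part consisting of new vertices. Its weight is then at least $(1-1/k)+2/k$.

At time $T$, fewer than $m+k$ cycle edges have yet to ring. Put $t_1=k\ln(n/(16m))=(\tau_0+o(1))M$. If $t_1>0$, the number of cycle edges that have not rung by $t_1$ is binomial with mean at least $4m$. Thus $\Pr[T\le t_1]\le e^{-m/2}$. This also holds trivially if $t_1\le0$.

Cycle edges never merge two core vertices. Hence $T\ge T'$, where $T'$ is the time at which $x-k+1$ clique edges have rung. Their total rate is at most $L$, so $T'$ stochastically dominates a sum of $x-k+1$ independent exponential variables of rate $L$. When $T>t_1$, we have $T\ge(1-\theta)t_1+\theta T'$. It follows that
$$\mathbb Ee^{-T}\le e^{-m/2}+e^{-(1-\theta)t_1}(1+\theta/L)^{-(x-k+1)}.$$
By (7) and $L\le(1+o(1))\ell(y)$, the right side is at most $\exp(-(\Phi(\tau)-o(1))M)$. □

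In particular, $P(n,m)=\exp(-(c_k+o(1))M)$ whenever $n\ge2m$ and $\ln n=o(M)$.

### Realization as a tensor

The hypergraph of an order-$m$ tensor $A$ has a vertex $(j,i)$ for each index $j$ of each order $i$. A non-zero element $A(j_1,\dots,j_m)$ gives the hyperedge $\{(j_1,1),\dots,(j_m,m)\}$, with that element as its weight.

We turn $G(m,x)$, with vertices $1,\dots,N$, into a tensor $A_{m,x}\in\mathbb R^{N\times\cdots\times N}$. Starting from the zero tensor, we do the following.

- For every vertex $v$, put 2 at position $(v,\dots,v)$.
- For every hyperedge $\{v_1<\dots<v_m\}$ of $F$, add its weight at position $(v_1,\dots,v_m)$.
- For every clique edge $\{u<v\}$, put its weight at position $(u,v,\dots,v)$.

A partition of weight at most 1 cuts no diagonal hyperedge. It therefore corresponds to a partition of $G(m,x)$ of the same weight. So the tensor has a unique minimum $k$-partition, which corresponds to $\mathcal U$.

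**Theorem 3.** *Fix $k\ge3$. For every sufficiently large $m$, there is a nonnegative order-$m$ tensor with $(1+o(1))m$ indices in each order and $O(m^2)$ non-zero elements such that:*

1. *its minimum $k$-partition is unique and divides every order into $k$ equal groups;*
2. *the cut of this partition survives Algorithm 1 with probability $\exp(-(c_k+o(1))m^{(k-2)/(k-1)})$.*

*No sequence of minimum instances with $m^{O(1)}$ vertices achieves a larger constant than $c_k$.*

*Proof.* Take $y$ from the preceding proof with $\tau_0=0$. Then $\theta=1$, and (7) reads $y\ln(1+1/\ell(y))=c_k$. Choose $x=yM+O(1)$ so that $k$ divides $m+x$. The tensor $A_{m,x}$ has the stated size, because $h=O(m^2)$, and it has the first property.

Contracting all diagonal hyperedges and $j$ clique hyperedges leaves at least $m+x-j$ vertices. Thus a run in which the cut survives picks at least $x-k+1$ clique hyperedges. Each non-diagonal pick belongs to the cut with conditional probability at least $1/(1+L)$. The survival probability is therefore at most
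$$(1+1/L)^{-(x-k+1)}\le\exp(-(c_k-o(1))M).$$
Conversely, apply Lemmas 5 and 6 with $\tau$ minimizing $\Phi$. They give survival probability at least $\exp(-(c_k+o(1))M)$ for every minimum instance with $m^{O(1)}$ vertices. □

On this tensor, the co-clustering algorithm of Hatano et al. needs $\exp((c_k-o(1))M)$ trials to find the optimum with constant probability. Merging clusters after a trial cannot help, since it cannot undo the contraction of a cut hyperedge.

## 6 Limits of the heuristics

Hatano et al. propose two modifications of Algorithm 1. The *balancing merge heuristic* stops once fewer than $\gamma$ vertices remain, for a parameter $\gamma\ge m+k$, and then merges clusters. The *distorted sampling heuristic* sometimes cancels a sampled hyperedge, depending on the sizes of the clusters that it meets.

We treat a more general class. A rule is *$\Delta$-distorted* if it picks $e$ with probability proportional to a number $w'(e)\in[w(e)/\Delta,w(e)]$. These numbers may depend arbitrarily on the input and on the history. With base-two logarithms and a proportionality constant at most one, the cancellation rule of Hatano et al. accepts each hyperedge with probability at least $1/\log_2(2n)$. It is therefore $O(\log n)$-distorted.

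**Theorem 4.** *Fix $k\ge3$. Let $\Delta\ge1$ and $\gamma\ge m+k$, and stop when fewer than $\gamma$ vertices remain. Put*
$$\Psi=\min\left\{\Bigl(\frac{m^{k-2}}\Delta\Bigr)^{1/(k-1)},\ \frac1\Delta\Bigl(\frac m{\gamma-m}\Bigr)^{k-2}\right\}.$$

1. *There is an order-$m$ tensor with $m^{O(1)}$ indices and non-zero elements on which, under every $\Delta$-distorted rule, a minimum $k$-way cut survives with probability $O(e^{-\Omega(\Psi)})$.*
2. *There is a $\Delta$-distorted rule under which, in every minimum instance, the cut survives with probability at least $n^{-O(1)}e^{-O(\Psi)}$.*

*Proof.* Put $x_0=\gamma-m$ and $M_\Delta=(m^{k-2}/\Delta)^{1/(k-1)}$. Then
$$\Psi=\frac{M_\Delta^{k-1}}{\max\{x_0,M_\Delta\}^{k-2}}.$$

For part 1, let $x=2\lceil\max\{x_0,M_\Delta\}\rceil$. If $m$ is bounded or $x>m/(4k)$, then $\Psi=O(1)$ and there is nothing to prove. Otherwise use $A_{m,x}$. As in Theorem 3, survival requires at least $x-x_0+1\ge x/2$ picks of clique hyperedges. By Lemma 7, $\Delta L\le(x/M_\Delta)^{k-1}$. Hence each non-diagonal pick belongs to the cut with conditional probability at least
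$$\frac1{1+\Delta L}\ge\frac12\Bigl(\frac{M_\Delta}x\Bigr)^{k-1}.$$
The survival probability is at most $\exp(-M_\Delta^{k-1}/(4x^{k-2}))=e^{-\Omega(\Psi)}$.

For part 2, we may assume $n\ge\gamma$. We may also assume $\Delta\le m^{k-2}$, since this value already gives $\Psi\le1$. We use a two-level version of the damping of Chandrasekaran, Xu, and Yu (2021): set $w'(e)=w(e)/\Delta$ if $|e|>N/2$, and $w'(e)=w(e)$ otherwise. Contracting a damped hyperedge leaves at most $|e|\le m$ vertices, so condition (a) of Lemma 2 holds.

Let $z$ be the weight of the hyperedges in $F$ of current rank at most $N/2$. By (5), $R\ge zN/(2k)^k$ and $R\ge\rho(N)$. Since $w'(F)\le z+1/\Delta$, condition (b) holds with
$$\eta(N)=\frac{(2k)^k}N+\frac1{\Delta\rho(N)}.$$
For $N>2m$ we have $\eta(N)=O(1/N)$. Therefore
$$\sum_{N=\gamma}^n\ln(1+\eta(N))\le O(\ln n)+\sum_{x\ge x_0}\ln\bigl(1+O((M_\Delta/x)^{k-1})\bigr).$$
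Comparison with the integral over $(0,\infty)$ bounds the last sum by $O(M_\Delta)$. The inequality $\ln(1+u)\le u$ bounds it by $O(M_\Delta^{k-1}/x_0^{k-2})$. It is thus $O(\Psi)$, and Lemma 2 completes the proof. □

Suppose that we require survival probability $n^{-O(1)}$ on all minimum instances, with an exponent independent of $m$. By Theorem 4, this is achievable exactly when $\Psi=O(\log m)$. With the original stopping rule, distortion $\Delta=\Omega(m^{k-2}/\log^{k-1}m)$ is necessary and sufficient, so logarithmic distortion is far too small. With the original sampling rule, it is necessary and sufficient that $\gamma-m=\Omega(m/(\log m)^{1/(k-2)})$.

## 7 Conclusion

For fixed $k\ge3$ and all ranks $m\le n/2$, we determined the asymptotic logarithm of the worst-case survival probability of a minimum $k$-way cut in the algorithm of Hatano et al. For fixed order, the exponent $m(k-1)$ in their guarantee improves to $k$ and no further. For growing order, the necessary number of trials on inputs of polynomial size reaches $\exp((c_k+o(1))m^{(k-2)/(k-1)})$, even for tensors with a unique balanced optimum. Avoiding this cost requires a strongly distorted sampling rule, a much earlier stop, or a combination of the two as described by Theorem 4.
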